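# Sample-Optimal Execution Policies for Demand-Response Contracts with I.I.D. Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—An electric utility that holds demand-response contracts must decide when to exercise them, usually with only historical data on demand. For i.i.d. demand over $T$ periods and a peak load objective, Goyal, Iyengar and Qiu showed that $O(T^2/\epsilon^2)$ samples, up to a logarithmic factor, give a $(1+\epsilon)$-approximate policy.**

**In this paper, we show that under the same assumptions $O(\log(1/\rho)/(T\epsilon^2))$ samples suffice with probability $1-\rho$, and that none are needed once $T$ exceeds a constant multiple of $1/\epsilon$. More generally, consider any i.i.d. nonnegative demand with finite mean, arbitrary execution costs, and the $\ell_\beta$-norm objective with $1<\beta\le\infty$. If the contracts can curtail $B$ units in total and $\rho\le1/8$, we prove that the smallest excess cost that can be guaranteed from $N$ samples with probability $1-\rho$ is**

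$$\Theta\Big(B\,T^{1/\beta-1}\min\Big\{1,\sqrt{T\log(1/\rho)/N}\Big\}\Big),$$

**with universal constants. The rate is attained by a sample average approximation (SAA) dynamic program, or by a static schedule when samples are few.**

## I. INTRODUCTION

A demand-response contract lets a utility reduce a customer's load by a fixed amount. The number of contracts is limited, and each must be exercised before the demand it is meant to offset is observed. The utility therefore faces a stochastic dynamic program whose demand distribution has to be estimated. In this paper, we determine how much data this requires when demand is i.i.d.

The valuation and exercise of interruptible contracts under a specified stochastic model is studied by Baldick, Kolos and Tompaidis [1]. Fattahi, Dasu and Ahmadi [3] give approximation methods for direct load control contracts. The data-driven formulation that we use is due to Goyal, Iyengar and Qiu [4]. Their main result [4, Theorem 2] concerns i.i.d. demand, the peak load objective, and $S$ contracts of unit size. It assumes a known $M$ such that the peak demand exceeds $M$ with probability less than $\eta$ and has mean at least $c_1M$, and that $S\le c_2M$; the proof takes $c_2<c_1$. It states that an SAA dynamic program with $O(T^2\log(TS)/\epsilon^2)$ samples is $(1+O(\epsilon))$-approximate with probability $1-O(1/(TS))-\eta$. We know of no later improvement specific to this problem.

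Sample complexity has been studied extensively for related dynamic programs. Guo, Huang, Tang and Zhang [5] consider bounded objectives of $T$ independent inputs. They show that $O(Tk/\epsilon^2)$ sample vectors suffice for supports of size $k$, and $\tilde O(T/\epsilon^2)$ for strongly monotone problems. Jin, Kesselheim, Ma and Singla [7] remove the dependence on $T$ for prophet inequalities. For inventory control, see Levi, Roundy and Shmoys [9], Cheung and Simchi-Levi [2], and Xie, Ma and Xin [14].

The closest recent works are those of Han, Fan, Zhang and Zhou [6] and Qin, Simchi-Levi and Zhu [10]. Both show that learning a stationary inventory policy can be easier than estimating its cost, and [6] bounds the policy loss directly by the error in the distribution function. We find a similar separation. Those analyses use convexity and base-stock policies, which are unavailable here because the execution costs are arbitrary.

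### A. Our contribution

All results below are for i.i.d. demand. Let $B$ be the total load that the contracts can curtail, and let $G=BT^{1/\beta-1}$.

1) We show that no policy reduces the expected $\ell_\beta$-norm of the load by more than $35G$. Hence a static schedule that uses no data is within $35G$ of optimal (Theorem 1).

2) We give an SAA algorithm whose excess cost is $O(G\min\{1,\sqrt{T\log(4/\rho)/N}\})$ with probability $1-\rho$, for every $1<\beta\le\infty$ (Theorem 2). The bound needs no upper bound on demand and depends on the contracts only through $B$. In the setting of [4], taking $\rho=1/(TS)$, it lowers the number of samples by a factor of $T^3$ and removes $\eta$ from the failure probability (Corollary 1).

3) We prove a matching lower bound for all algorithms (Theorem 3). For the peak load it holds with linear, time-invariant costs, under the assumptions of [4]. On the same instances, estimating the optimal cost within $\epsilon M$ takes $\Omega(T/\epsilon^2)$ samples for small $\epsilon$. So our bound is out of reach of any analysis that first approximates the optimal cost, even if samples are shared across periods.

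The main idea is to compare the SAA value function with the SAA value of exercising no contracts. Both can be inaccurate, but their errors nearly cancel. What remains is a difference of two monotone functions of demand, and we bound their total size over all periods by $O(G)$. Our constants are explicit but large, and we have not optimized them.

### B. Model, Notation and Assumptions

We use the following quantities.

$$\begin{aligned}
S&=\text{number of contracts, each reducing load by }\delta>0,\\
B&=S\delta>0,\\
X_t&=\text{demand in period } t,\\
n_t&=\text{number of contracts exercised in period } t,\\
g_t(n)&=\text{cost of exercising } n \text{ contracts in period } t.
\end{aligned}$$

The demands $X_1,\dots,X_T$ are i.i.d. with an unknown distribution function $F$ on $[0,\infty)$ and finite mean. The costs $g_t:\{0,\dots,S\}\to[0,\infty)$ are known and arbitrary. As in [4, Section III], thresholds are zero and penalties are one. A common threshold $\Gamma$ is covered by replacing $X_t$ with $(X_t-\Gamma)_+$.

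A policy $\pi$ chooses $n_t$ from $X_1,\dots,X_{t-1}$ and private randomness, subject to $\sum_tn_t\le S$. Write $u_t=n_t\delta$ for the curtailment and $x_t=(X_t-u_t)_+$ for the residual load. For $1<\beta\le\infty$, the cost of $\pi$ is

$$J(\pi)=\mathbb E\Big[\|(x_1,\dots,x_T)\|_\beta+\sum_{t=1}^Tg_t(n_t)\Big].$$

Let

$$J^*=\inf_\pi J(\pi),\qquad \mathrm{Reg}(\pi)=J(\pi)-J^*,\qquad \mu=\mathbb E\|(X_1,\dots,X_T)\|_\beta .$$

The peak load objective is the case $\beta=\infty$, where $G=B/T$.

An algorithm receives $N$ independent samples from $F$ in total and returns a policy. The policy is evaluated on fresh demands, with the samples held fixed. It may continue to learn from the demands it observes.

Finally, write $w\oplus x=\|(w,x)\|_\beta$, and let

$$S_t=S-\sum_{r<t}n_r,\qquad Y_t=x_1\oplus\dots\oplus x_{t-1},\qquad Z_t=X_1\oplus\dots\oplus X_{t-1}.$$

An empty norm is zero.

## II. STRUCTURE OF EXECUTION POLICIES

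In this section, we bound the reduction in load that an adaptive policy can achieve.

**Theorem 1:** *For every $1<\beta\le\infty$ and every policy, $\mathbb E[Z_{T+1}-Y_{T+1}]\le35G$. Consequently, a static schedule that minimizes $\sum_tg_t(n_t)$ subject to $\sum_tn_t\le S$ has regret at most $35G$.*

We prove a stronger statement, which allows two demand distributions and is needed in Section III. Until the proof of Theorem 1, assume $\beta<\infty$. For $w,x\ge0$ define

$$\sigma(w,x)=\frac{x^\beta}{w^\beta+x^\beta},\qquad d(w,x)=w\oplus x-w,$$

with $\sigma(0,0)=0$. The function $\sigma$ is nonincreasing in $w$ and nondecreasing in $x$.

**Lemma 1:**

*i) The map $x\mapsto w\oplus x$ is convex. Its derivative at $x>0$ is $\sigma(w,x)^{1-1/\beta}$, and*

$$\sigma^{1-1/\beta}\le T^{1/\beta}(\sigma+1/T).\tag{1}$$

*ii) The map $w\mapsto d(w,x)$ is nonnegative, nonincreasing and convex. For $w\le w'$, the difference $d(w,x)-d(w',x)$ is nondecreasing in $x$ and at most $(w'-w)\sigma(w,x)$.*

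*Proof:* Convexity holds because $\oplus$ is a norm. Inequality (1) follows by treating $\sigma\ge1/T$ and $\sigma<1/T$ separately. Next, $-\partial_wd=1-(1-\sigma)^{1-1/\beta}$ lies in $[0,\sigma]$, which gives the monotonicity in $w$ and the upper bound. Monotonicity of the difference in $x$ follows from the derivative in i). ∎

Call a distribution $\hat F$ on $[0,\infty)$ with finite mean *$\kappa$-close* to $F$ if

$$|\hat F(x)-F(x)|\le\kappa\,(1-F(x)+1/T)\qquad\text{for all }x\ge0.\tag{2}$$

By taking left limits, the same bound applies to the probabilities of closed half-lines. Integrating over level sets shows that every bounded nondecreasing $f\ge0$ satisfies

$$\Big|\int f\,d\hat F-\int f\,dF\Big|\le\kappa\Big(\int f\,dF+\frac{\sup f}{T}\Big).\tag{3}$$

Fix such an $\hat F$ with $\kappa\le1/2$. Let $U_1,\dots,U_T$ be independent and uniform on $(0,1)$, and put

$$X_t=F^{-1}(U_t),\qquad \hat X_t=\hat F^{-1}(U_t),\qquad \xi_t=\min\{X_t,\hat X_t\}.$$

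Let $\mathcal F_t$ be generated by $U_1,\dots,U_t$ and the private randomness of the policy.

Suppose an upper half-line has probabilities $p$ and $\hat p$ under $F$ and $\hat F$. Then it contains $\xi_t$ with probability $\min\{p,\hat p\}$, and (2) gives $\max\{p,\hat p\}\le2\min\{p,\hat p\}+1/T$. Integrating over the level sets of $\sigma(w,\cdot)$, we obtain

$$\max\{\mathbb E\,\sigma(w,X_t),\ \mathbb E\,\sigma(w,\hat X_t)\}\le\varphi(w):=2\,\mathbb E\,\sigma(w,\xi_1)+1/T.\tag{4}$$

The function $\varphi$ is nonincreasing.

A *run* consists of the following:

- a fixed set $I\subseteq\{1,\dots,T\}$ that omits at most one period;
- for each $r\in I$, a demand $D_r$, fixed in advance to be either $X_r$ or $\hat X_r$;
- $\mathcal F_{r-1}$-measurable curtailments $v_r\ge0$ with $\sum_{r\in I}v_r\le B$.

Let $Z$ be the norm of its demands and $Y$ the norm of its residual loads $(D_r-v_r)_+$. Set

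$$m=\lfloor T/2\rfloor,\qquad k=\lfloor T/8\rfloor,\qquad a=17/T,\qquad H=8G.$$

The two *halves* of the horizon are $\{1,\dots,m\}$ and $\{m+1,\dots,T\}$. Call $r\in I$ *light* if $v_r\le8B/T$. At most $k$ periods of $I$ are not light, and each half has at least $4k$ periods. If $k\ge1$, each half therefore has at least $3k-1\ge2k$ light periods.

For $i=1,2$, define the *anchor* $R_i$ as the norm of the $\xi_r$ over the first $2k$ light periods of half $i$. It is zero if $k=0$. Let $R(r)$ denote the anchor of the half that does not contain $r$.

**Lemma 2:** *Every run has the following properties.*

*i) $R_1$ is $\mathcal F_m$-measurable and $R_2$ is independent of $\mathcal F_m$. Each has the law of $R=\xi_1\oplus\dots\oplus\xi_{2k}$. Moreover, $\mathbb E\,\varphi(R)\le a$ and $\mathbb E\,\varphi(R)^2\le a^2$.*

*ii) The residual loads of half $i$ have norm at least $R_i-H$.*

*iii) For $j\in\{0,1\}$,*

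$$\sum_{r\in I}\mathbb E\big[v_r\,\sigma(R(r),D_r)\,\varphi(R(r))^j\big]\le2Ba^{j+1}.$$

*iv) For $j\in\{0,1\}$, $\ \mathbb E[(Z-Y)\,\varphi(Y+H)^j]\le35Ga^j$.*

*Proof:* i) The event that the $\ell$-th light period of a half is $r$ belongs to $\mathcal F_{r-1}$, and $U_r$ is independent of $\mathcal F_{r-1}$. By induction on $\ell$, the selected $U_r$ are i.i.d. uniform and independent of the history before that half. This proves the first claims.

Write $R=R'\oplus R''$, where $R'$ and $R''$ are independent norms of $k$ terms each. The $k+1$ ratios $\xi_i^\beta/\sum_{\ell\le k+1}\xi_\ell^\beta$, with $0/0=0$, are exchangeable and sum to at most one. Hence

$$\mathbb E\,\varphi(R')\le\frac2{k+1}+\frac1T\le a.$$

Now use $\varphi(R)\le\varphi(R')$ and $\varphi(R)^2\le\varphi(R')\varphi(R'')$.

ii) In a light period, $\xi_r\le(D_r-v_r)_++8B/T$. Apply the triangle inequality and $(8B/T)(2k)^{1/\beta}\le H$.

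iii) If $r\le m$, then $v_r$, $D_r$ and $R_2$ are independent. By (4) and i), the term for $r$ is at most $\mathbb E[v_r]\,a^{j+1}$. If $r>m$, condition on $\mathcal F_{r-1}$. By (4), the term is at most $\mathbb E[v_r\varphi(R_1)^{j+1}]$. Since $\sum_rv_r\le B$ on every path, each half contributes at most $Ba^{j+1}$.

iv) Suppose $Z>0$, since otherwise $Z-Y=0$. Let $\sigma_r=(D_r/Z)^\beta$. The vector $(\sigma_r^{1-1/\beta})_{r\in I}$ has dual norm one, so Hölder's inequality gives

$$Y\ge\sum_r\sigma_r^{1-1/\beta}(D_r-v_r)=Z-\sum_rv_r\,\sigma_r^{1-1/\beta}.$$

The demands other than $D_r$ have norm at least $R(r)$, so $\sigma_r\le\sigma(R(r),D_r)$. By ii), $Y+H$ is at least each anchor. Together with (1), these facts give

$$(Z-Y)\varphi(Y+H)^j\le T^{1/\beta}\Big[\frac BT\varphi(R_1)^j+\sum_rv_r\,\sigma(R(r),D_r)\,\varphi(R(r))^j\Big].$$

By i) and iii), the expectation is at most $T^{1/\beta}(B/T+2Ba)a^j=35Ga^j$. ∎

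*Proof of Theorem 1:* For $\beta<\infty$, apply Lemma 2 iv) with $\hat F=F$ and $j=0$. For $\beta=\infty$, fix the policy and let $\beta\to\infty$, using dominated convergence.

Let $g_{\min}$ be the least total execution cost of a feasible schedule. Every policy costs at least $\mu-35G+g_{\min}$, and the static schedule costs at most $\mu+g_{\min}$. ∎

## III. APPROXIMATE DYNAMIC PROGRAM FOR $\ell_\beta$-NORM MINIMIZATION

In this section, we show that data reduce the regret $O(G)$ of Theorem 1 by a further factor of order $\sqrt{T/N}$.

### A. Sample Average Approximation (SAA)

Given a distribution $\hat F$, let $\hat V_{T+1}(s,y)=y$ and

$$\begin{aligned}
\hat Q_t(s,y,n)&=g_t(n)+\int\hat V_{t+1}\big(s-n,\ y\oplus(x-n\delta)_+\big)\,d\hat F(x),\\
\hat V_t(s,y)&=\min_{0\le n\le s}\hat Q_t(s,y,n).
\end{aligned}\tag{5}$$

The *greedy policy* chooses the smallest minimizer of $\hat Q_t(S_t,Y_t,\cdot)$ in period $t$. For $\beta=\infty$ this is the recursion of [4], without discretization and with one sample shared by all periods.

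> **Algorithm 1**
>
> Given $N$ samples and $\rho\in(0,1)$:
>
> **if** $N<24\,T\log(4/\rho)$, **return** the static schedule of Theorem 1;
>
> **else** let $\hat F$ be the empirical distribution, and **return** the greedy policy for (5).

### B. Analysis of algorithm

Our main result is the following.

**Theorem 2:** *Let the demands be i.i.d., nonnegative and of finite mean, and let $1<\beta\le\infty$. With probability at least $1-\rho$, the policy $\hat\pi$ returned by Algorithm 1 satisfies*

$$\mathrm{Reg}(\hat\pi)\le4100\,B\,T^{1/\beta-1}\min\Big\{1,\sqrt{\frac{T\log(4/\rho)}{N}}\Big\}.$$

For $N=0$ the minimum is read as one.

**Corollary 1:** *Suppose in addition that $\beta=\infty$ and $J^*\ge\theta B$ for some $\theta>0$. Then Algorithm 1 is $(1+\epsilon)$-approximate with probability at least $1-\rho$ whenever*

$$N\ge\Big(\frac{4100}{\theta}\Big)^2\,\frac{\log(4/\rho)}{T\epsilon^2}.$$

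*If $T\ge35/(\theta\epsilon)$, the static schedule is $(1+\epsilon)$-approximate with no samples.*

The corollary is immediate from Theorems 1 and 2. It applies under the assumptions of [4] with $\theta=(c_1-c_2)/c_2$, because there $J^*\ge\mu-B\ge(c_1-c_2)M$ and $B\le c_2M$. Neither knowledge of $M$ nor a tail bound at $M$ is used.

Much larger portfolios are also covered. For any $1<\beta\le\infty$, if $G\le\mu/70$, then Theorem 1 gives $J^*\ge35G$. In that case $O(T\log(4/\rho)/\epsilon^2)$ samples suffice. For the peak load, this allows $B$ to be as large as $T\mu/70$.

We first bound the sampling error. The martingale argument is classical; see Wellner [13] and Shorack and Wellner [11].

**Lemma 3:** *For $0<\kappa\le1$, the empirical distribution of $N\ge1$ samples is $\kappa$-close to $F$ with probability at least $1-4\exp(-\kappa^2N/(6T))$.*

*Proof:* Let $\Phi_N$ be the empirical distribution function of $N$ uniform variables. By the quantile transformation, it suffices to show that $|\Phi_N(v)-v|\le\kappa(v+1/T)$ for all $v\in[0,1]$.

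Put $b=1/(2T)$. The process $(\Phi_N(v)-v)/v$ is a reverse martingale on $[b,1]$, and $(\Phi_N(v)-v)/(1-v)$ is a martingale on $[0,b]$. Apply Doob's maximal inequality to their exponentials. The Chernoff bound for the binomial variable $N\Phi_N(b)$ then shows that each of the events

$$\sup_{v\ge b}\frac{|\Phi_N(v)-v|}{v}>\kappa,\qquad\sup_{v\le b}\frac{|\Phi_N(v)-v|}{1-v}>\frac{\kappa b}{1-b}$$

has probability at most $2\exp(-\kappa^2Nb/3)$. The claim follows because $b/(1-b)\le1/T$. ∎

From now on, fix a distribution $\hat F$ that is $\kappa$-close to $F$, with $\kappa\le1/2$. All remaining expectations are taken with $\hat F$ fixed, so the dependence of $\hat V$ on the samples causes no difficulty. Define the value of exercising no contracts, without execution costs, by

$$W_t(z)=\mathbb E[z\oplus\hat X_t\oplus\dots\oplus\hat X_T],\qquad W_{T+1}(z)=z.$$

Fix an arbitrary policy $\pi$, applied to the true demands. We call this the *true run*. Define the $\mathcal F_{t-1}$-measurable functions

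$$\begin{aligned}
K_t(x)&=W_{t+1}(Z_t\oplus x)-W_{t+1}\big(Z_t\oplus(x-u_t)_+\big),\\
A_t(x)&=\big[\hat V_{t+1}(S_{t+1},Y_t\oplus x)-W_{t+1}(Z_t\oplus x)\big]-\big[\hat V_{t+1}(S_{t+1},Y_t)-W_{t+1}(Z_t)\big].
\end{aligned}$$

The $t$-th *hybrid run* is defined as follows. It follows $\pi$ on $X_1,\dots,X_{t-1}$ and omits period $t$. It then follows the greedy policy on $\hat X_{t+1},\dots,\hat X_T$, starting from the state $(S_{t+1},Y_t)$. Denote its residual norm by $Y^t$ and its demand norm by $Z^t$. This is a run in the sense of Section II, and it is independent of $U_t$.

**Lemma 4:** *Let $\beta<\infty$. The functions $K_t$ and $A_t$ are nondecreasing and vanish at zero. Moreover, $K_t\le u_t$ and*

$$A_t(x)\le\mathbb E\big[d(Y^t,x)-d(Z^t,x)\mid\mathcal F_t\big]\le\mathbb E[Z^t-Y^t\mid\mathcal F_t].\tag{6}$$

*Proof:* The map $x\mapsto W_{t+1}(Z_t\oplus x_+)$ is convex, nondecreasing and 1-Lipschitz on $\mathbb R$. This gives the claims about $K_t$.

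For $A_t$, consider any policy for periods $t+1,\dots,T$ that uses at most $S_{t+1}$ contracts on the demands $\hat X_r$. Let $Y'$ be its residual norm, $C'$ its execution cost, and $Z'=\hat X_{t+1}\oplus\dots\oplus\hat X_T$. The class of these policies does not depend on $x$. By dynamic programming,

$$\hat V_{t+1}(S_{t+1},Y_t\oplus x)-W_{t+1}(Z_t\oplus x)=\min\ \mathbb E\big[(Y_t\oplus Y')\oplus x-(Z_t\oplus Z')\oplus x+C'\mid\mathcal F_t\big],$$

where the minimum is over this class. Since $Y_t\oplus Y'\le Z_t\oplus Z'$, Lemma 1 ii) shows that each expression being minimized is nondecreasing in $x$. So is the minimum.

At $x=0$, the continuation used by the hybrid run attains the minimum. Using that same continuation at $x$ gives the first inequality in (6). The second holds because $Y^t\oplus x\le Z^t\oplus x$. ∎

Bounding each $A_t$ separately by (6) and Lemma 2 would give a total of order $TG$. The next lemma saves the factor $T$.

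**Lemma 5:** *Let $\beta<\infty$. Then*

$$\sum_{t=1}^T\mathbb E\,K_t(X_t)\le35G,\qquad\sum_{t=1}^T\mathbb E\,A_t(x_t)\le763G.$$

*Proof:* The symbols $R_1$, $R_2$ and $R(t)$ denote the anchors of the true run. Since $Z^t$ is at least the norm of $(\xi_r)_{r\ne t}$, we have $Z^t\ge R(t)$. By Lemma 1 i),

$$\mathbb E\,K_t(X_t)=\mathbb E[Z^t\oplus X_t-Z^t\oplus x_t]\le T^{1/\beta}\,\mathbb E\big[u_t\big(\sigma(R(t),X_t)+1/T\big)\big].$$

Summing and applying Lemma 2 iii) with $j=0$ proves the first bound.

For the second bound, define

$$e(w,x)=d(w,x)-d(w+H,x).$$

By Lemma 1 ii), $e$ is nonincreasing in $w$, and

$$0\le e(w,x)\le\min\{d(w,x),\ H\sigma(w,x)\}.\tag{7}$$

The same lemma gives

$$\begin{aligned}
d(Y^t,x_t)-d(Z^t,x_t)&\le d(Y^t,x_t)-d(Z^t+H,x_t)\\
&\le e(Y^t,x_t)+(Z^t-Y^t)\,\sigma(Y^t+H,X_t).
\end{aligned}\tag{8}$$

The demand $X_t$ is independent of $(Y^t,Z^t)$. By (4) and Lemma 2 iv) with $j=1$, the last term of (8) has expectation at most $35Ga$. Summed over $t$, these terms contribute at most $595G$.

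It remains to bound $\sum_t\mathbb E\,e(Y^t,x_t)$. Put

$$w_t=\begin{cases}Y_t\oplus(R_2-H)_+,&t\le m,\\ Y_t,&t>m.\end{cases}$$

We claim that

$$\mathbb E\,e(Y^t,x_t)\le\mathbb E\,e(w_t,x_t).\tag{9}$$

For $t>m$ this follows from $Y^t\ge Y_t$. For $t\le m$, let $R_2^t$ be the second anchor of the $t$-th hybrid run. Lemma 2 ii) gives $Y^t\ge Y_t\oplus(R_2^t-H)_+$. The anchors $R_2^t$ and $R_2$ have the same law, and both are independent of $\mathcal F_m$. The pair $(Y_t,x_t)$ is $\mathcal F_m$-measurable. Thus we may replace $R_2^t$ by $R_2$ inside the expectation, which proves (9).

Now fix one half of the horizon, and let $\bar R$ be the anchor of the other half. Within this half, the intervals $[w_t,\,w_t\oplus x_t]$ are consecutive and have lengths $d(w_t,x_t)$. The first of them starts at or above $\bar R-H$. This holds by definition in the first half and by Lemma 2 ii) in the second. We apply (7) in three cases.

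- The periods with $w_t\oplus x_t\le\bar R$ contribute at most the total length of their intervals, which is at most $H$.
- At most one period has $w_t<\bar R<w_t\oplus x_t$, and it contributes at most $H$.
- Every other period has $w_t\ge\bar R$ and contributes at most $H\sigma(\bar R,X_t)$.

The demand $X_t$ is independent of $\bar R$, so $\mathbb E\,\sigma(\bar R,X_t)\le a$ by (4) and Lemma 2 i). Adding the two halves,

$$\sum_t\mathbb E\,e(w_t,x_t)\le4H+HTa=168G.$$

Combining this with (6), (8) and (9) gives the bound $595G+168G=763G$. ∎

Define

$$\Delta(\pi)=\sum_{t=1}^T\mathbb E\big[\hat Q_t(S_t,Y_t,n_t)-\hat V_t(S_t,Y_t)\big],\qquad J_0=\hat V_1(S,0)+\mu-W_1(0).$$

The quantity $\Delta(\pi)$ is nonnegative and equals zero for the greedy policy. The number $J_0$ does not depend on $\pi$. The next proof starts with the usual telescoping argument behind the simulation lemma of Kearns and Singh [8].

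**Lemma 6:** *For every $1<\beta\le\infty$ and every policy $\pi$,*

$$|J(\pi)-\Delta(\pi)-J_0|\le834\,\kappa G.$$

*Proof:* First let $\beta<\infty$. Telescoping $\hat V_t(S_t,Y_t)$ and $W_t(Z_t)$ along the true run gives

$$\begin{aligned}
J(\pi)-\hat V_1(S,0)&=\Delta(\pi)+\sum_t\mathbb E\int\hat V_{t+1}\big(S_{t+1},Y_t\oplus(x-u_t)_+\big)\,d(F-\hat F)(x),\\
\mu-W_1(0)&=\sum_t\mathbb E\int W_{t+1}(Z_t\oplus x)\,d(F-\hat F)(x).
\end{aligned}$$

Subtract the second identity from the first. Constants integrate to zero against $F-\hat F$, so

$$J(\pi)-\Delta(\pi)-J_0=\sum_t\mathbb E\int\big[A_t((x-u_t)_+)-K_t(x)\big]\,d(F-\hat F)(x).$$

By Lemma 4, inequality (3) applies to each of the two functions in the integrand. The right-hand side is therefore bounded in absolute value by

$$\kappa\sum_t\mathbb E\Big[A_t(x_t)+\frac{Z^t-Y^t}{T}+K_t(X_t)+\frac{u_t}{T}\Big]\le\kappa\,(763+35+35+1)\,G.$$

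Here we used Lemma 5, Lemma 2 iv) with $j=0$, and $B/T\le G$.

For $\beta=\infty$, hold $\pi$ fixed as a function of past demands and private randomness, and let $\beta\to\infty$. On $\mathbb R^T$ we have $\|v\|_\infty\le\|v\|_\beta\le T^{1/\beta}\|v\|_\infty$. Each of $\hat V_t(S_t,Y_t)$ and $\hat Q_t(S_t,Y_t,n_t)$ is a minimum of an expected norm plus execution costs, over a class of continuations that does not depend on $\beta$. Each therefore differs from its value at $\beta=\infty$ by at most

$$(T^{1/\beta}-1)\Big(\sum_{r<t}X_r+T\,\mathbb E\hat X_1\Big).$$

Hence $\Delta(\pi)$ converges to its value at $\beta=\infty$. So do $J(\pi)$, $J_0$ and $G$, and the inequality passes to the limit. ∎

*Proof of Theorem 2:* Put $L=\log(4/\rho)$. If $N<24TL$, the minimum in the theorem is at least $1/\sqrt{24}$, and Theorem 1 gives the result.

Otherwise $\kappa=\sqrt{6TL/N}\le1/2$. By Lemma 3, $\hat F$ is $\kappa$-close to $F$ with probability at least $1-\rho$. On this event, Lemma 6 gives

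$$J(\hat\pi)\le J_0+834\kappa G,\qquad J^*\ge J_0-834\kappa G.$$

Thus $\mathrm{Reg}(\hat\pi)\le1668\sqrt6\,G\sqrt{TL/N}\le4100\,G\sqrt{TL/N}$. ∎

The proof also shows that $|J^*-J_0|\le834\kappa G$. So the computable number $W_1(0)-\hat V_1(S,0)$ estimates the value $\mu-J^*$ of the contract portfolio to this accuracy.

### C. Running time

The static schedule is found by a dynamic program with $O(TS^2)$ operations.

For $\beta=\infty$, suppose (5) is started from an observed state $(s,y)$. It only visits $y$ and values of the form $(X^{(i)}-n\delta)_+$, where $X^{(i)}$ is a sample. The greedy action is therefore computed exactly with a number of operations polynomial in $T$, $S$ and $N$.

For finite $\beta$, round the norm down to the grid $y+\zeta\mathbb Z$ after each step. If $x_{\max}$ is the largest sample, at most $1+Tx_{\max}/\zeta$ grid points are reachable. Since $\hat V_t(s,\cdot)$ is nondecreasing and 1-Lipschitz, backward induction shows that the computed values lie in $[\hat Q_t-T\zeta,\hat Q_t]$. The resulting policy has $\Delta(\pi)\le T^2\zeta$. By Lemma 6, rounding adds at most $T^2\zeta$ to the bound of Theorem 2.

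## IV. LOWER BOUNDS

In this section, we show that Theorem 2 cannot be improved by more than a constant factor, even by policies that learn during execution.

### A. Dependence on the Sample Size

**Theorem 3:** *Fix $T$, $S$, $\delta$, $N$, $1<\beta\le\infty$ and $0<\rho\le1/8$. There are execution costs and two demand distributions, each supported on two points, with the following property. For every algorithm using $N$ samples, under one of the two distributions,*

$$\mathrm{Reg}(\hat\pi)\ge\frac{G}{96}\min\Big\{1,\sqrt{\frac{T\log(1/\rho)}{N}}\Big\}$$

*with probability greater than $\rho$. For $\beta=\infty$ and any $M\ge B$, one can take $g_t(n)=n\delta/(3T)$ and distributions on $\{0,M\}$ with $\mu\ge M/5$.*

We use the standard two-point method [12]. Demands that occur with probability of order $1/T$ are also used in the valuation lower bound of [10]. Put

$$\gamma=\frac14\min\Big\{1,\sqrt{\frac{T\log(1/\rho)}N}\Big\},\qquad p_*=\frac1{3T},\qquad p_0=(1-\gamma)p_*,\qquad p_1=(1+\gamma)p_*.$$

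Then $p_0\ge1/(4T)$ and $(1-p_1)^{T-1}\ge1-Tp_1\ge7/12$. By the mean value theorem,

$$(1-p_0)^T-(1-p_1)^T\ge7\gamma/18.\tag{10}$$

**Lemma 7:** *There are execution costs and distributions $F_0,F_1$ on the same two points, with $F_i$ giving probability $p_i$ to the larger point, such that every policy satisfies*

$$\mathrm{Reg}_{F_0}(\pi)+\mathrm{Reg}_{F_1}(\pi)\ge\gamma G/12.$$

*For $\beta=\infty$ they can be chosen as in the last sentence of Theorem 3.*

*Proof:* *Case $\beta=\infty$.* Let demand equal $M$ with probability $p$ and zero otherwise, and let $g_t(n)=p_*n\delta$. For $p\in\{p_0,p_1\}$ we have $\mu\ge(1-e^{-1/4})M\ge M/5$. For any policy,

$$\mathbb E[M-Y_{t+1}\mid\mathcal F_{t-1}]=(1-p)(M-Y_t)+p\min\{u_t,M-Y_t\}.$$

Telescoping $(M-Y_t)(1-p)^{T-t+1}$ gives $\mu-\mathbb E\,Y_{T+1}\le p\,\mathbb E\,\bar u$, where $\bar u=\sum_tu_t$. Hence

$$\mu-J(\pi)\le(p-p_*)\,\mathbb E\,\bar u.\tag{11}$$

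Under $p_0$, compare $\pi$ with exercising no contracts. This gives $\mathrm{Reg}_{F_0}(\pi)\ge\gamma p_*\,\mathbb E_0\bar u$.

Under $p_1$, compare $\pi$ with the policy that exercises all contracts in period $T$ if all earlier demands were zero, and otherwise exercises none. That policy has $\mu-J=\gamma p_*B(1-p_1)^{T-1}$. So

$$\mathrm{Reg}_{F_1}(\pi)\ge\gamma p_*\big(7B/12-\mathbb E_1\bar u\big).$$

The two laws of the demand sequence are within total variation distance $T(p_1-p_0)\le1/6$. Therefore $\mathbb E_1\bar u-\mathbb E_0\bar u\le B/6$. The regrets sum to at least $5\gamma p_*B/12=5\gamma G/36\ge\gamma G/12$.

*Case $1<\beta<\infty$.* For a large $\Lambda$, consider two families of distributions. In both, demand equals $\Lambda^2$ with probability $p$; call this a spike. Otherwise demand equals $0$ in the first family and $\Lambda$ in the second. Let $h_1(p)$ and $h_2(p)$ be the expected reductions in norm, in the two families, from exercising all contracts in period 1.

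Couple the families so that they have the same spikes, and let $\Lambda\to\infty$.

- If there are $j\ge1$ spikes and period 1 is one of them, both reductions tend to $Bj^{1/\beta-1}$.
- If there is a spike but not in period 1, both reductions tend to zero, since $\beta>1$.
- If there is no spike, the first reduction is zero and the second tends to $G$.

Thus $h_2(p)-h_1(p)\to G(1-p)^T$. By (10), for large $\Lambda$ at least one $h\in\{h_1,h_2\}$ satisfies $|h(p_0)-h(p_1)|\ge\gamma G/6$. Use the corresponding family.

Set $g_t(0)=0$ and $g_1(S)=(h(p_0)+h(p_1))/2$, and let every other action cost $B$. Replacing any of these other actions by zero never increases the cost. So we may assume that $\pi$ either exercises all contracts in period 1 or never exercises any. The probability of the first choice is the same under both distributions. Each choice is wrong under one distribution, where it loses $|h(p_0)-h(p_1)|/2\ge\gamma G/12$. ∎

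*Proof of Theorem 3:* The relative entropy between the two laws of the $N$ samples is at most

$$\frac{N(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{3N\gamma^2}{T}\le\frac3{16}\log\frac1\rho.$$

The Bretagnolle–Huber inequality [12, Lemma 2.6] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Hence

$$\mathbb P_0(E)+\mathbb P_1(E^c)\ge\tfrac12\rho^{3/16}>2\rho,\tag{12}$$

where the last step uses $\rho\le1/8$. Take $E=\{\mathrm{Reg}_{F_0}(\hat\pi)\ge\gamma G/24\}$. On $E^c$, Lemma 7 gives $\mathrm{Reg}_{F_1}(\hat\pi)>\gamma G/24$. By (12), the regret is at least $\gamma G/24$ with probability greater than $\rho$ under one of the two distributions. ∎

For $\rho\le1/8$ we have $\log(4/\rho)\le\frac53\log(1/\rho)$. Theorems 2 and 3 therefore match up to a universal constant.

### B. Peak Load Minimization

Take $\beta=\infty$, $\delta=1$ and $M=10S$ in Theorem 3. These instances satisfy the assumptions of [4] with $c_1=1/5$, $c_2=1/10$ and any $\eta>0$. Since $J^*\le M$, a $(1+\epsilon)$-approximate policy has regret at most $10\epsilon B$. For $\epsilon<1/(960T)$, success with probability $1-\rho$ therefore requires

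$$N\ge\frac{\log(1/\rho)}{960^2\,T\epsilon^2}.$$

So Corollary 1 is sharp when $\epsilon T$ is below a constant, and no samples are needed when $\epsilon T$ is above a larger constant.

Estimating the optimal cost is harder. By (10) and (11), the optimal costs of these two instances differ by at least

$$7\gamma M/18-\gamma p_*B\ge\gamma M/3.$$

By (12), estimating $J^*$ within $\epsilon M$ with probability $1-\rho$ requires $N\ge T\log(1/\rho)/(24\epsilon)^2$ when $\epsilon<1/24$. This exceeds the number of samples needed for a $(1+\epsilon)$-approximate policy by a factor of order $T^2$.

Finally, the decrease of the sample size with $T$ depends on the demands being identically distributed. If only the first period has nonzero demand, Theorem 3 with $T=1$ gives worst-case regret of order at least $B/\sqrt N$, for $N\ge1$ and every horizon. We do not determine the optimal rate for non-identical or Markovian demand.
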